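\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}
\title{The maximal improvement over the best affine equivariant estimator for ordered scale mixtures of exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two exponential samples with ordered scale parameters share an unobserved mixing variable. The best affine equivariant estimator (BAEE) of either parameter is known to be inadmissible under Stein's loss and under the symmetric loss. We ask how much risk a dominating estimator can save. For total sample size $n$, the risk of the BAEE exceeds its limiting value by $O(1/n)$, and the known generalized Bayes improvements never go below that value. We show that, for every nondegenerate mixing distribution, a simple scale equivariant dominating estimator does go below it, saving an amount of order at least $n^{-1/2}$. For the multivariate Lomax and exponential inverse Gaussian distributions, we prove that the largest saving among all dominating estimators has the exact order $n^{-1/2}\ln n$. The constants in our upper and lower bounds are explicit and differ by a factor less than $1.11$. Without the mixing variable, or without the order restriction, the largest saving in these models is $o(n^{-1/2})$.
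\end{abstract}

\section{Introduction}
Scale mixtures of exponential distributions were proposed by Lindley and Singpurwalla \cite{LS} for the lifetimes of components that work in a common environment. We study the two-sample model of Mondal and Patra \cite{MP}. A positive random variable $\tau$ has a known distribution $H$. Given $\tau$, the variables $X_1,\dots,X_{p_1}$ and $Y_1,\dots,Y_{p_2}$ are independent samples from the exponential distributions with locations $\mu_1,\mu_2$ and scales $\lambda_1=\sigma_1/\tau$, $\lambda_2=\sigma_2/\tau$. The parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2)$ is unknown apart from the restriction $0<\sigma_1\le\sigma_2$.

We first review the related literature. Brewster and Zidek \cite{BZ} and Kubokawa \cite{Ku} gave general methods for improving on equivariant estimators. Petropoulos and Kourouklis \cite{PK} obtained such improvements for one sample from a scale mixture. Maruyama and Strawderman \cite{MS} showed that monotone improvements for a normal variance remain valid under mixing, and Kourouklis \cite{Ko} recently treated general convex losses. The proofs in \cite{MS,Ko} use the fact that a covariance between the mixing variable and the amount of shrinkage is nonnegative. Petropoulos \cite{Pe} considered ordered scale parameters of Lomax populations. Mondal and Patra \cite{MP} derived truncated and generalized Bayes improvements for general $H$, and Bajpai and Patra \cite{BP} studied the corresponding problem for normal mixtures.

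These works establish dominance, and assess the size of the improvement, if at all, by simulation. The largest possible improvement was studied for a normal variance by Rukhin \cite{Ru}. Bickel \cite{Bi} treated the related problem of doing well at one point under a bound on the maximum risk. We know of no such study for mixture models. As we shall see, the covariance just mentioned can be made much larger than the whole sampling error.

Let $p_1,p_2\ge3$, $n=p_1+p_2$ and $a_k=p_k-1$. Let $M_k$ be the minimum of sample $k$, and $S_k$ the sum of the deviations from that minimum. Then
\[
S_k=\lambda_kG_k,\qquad M_k=\mu_k+\lambda_k\mathcal E_k/p_k,
\]
where $G_k\sim Gamma(a_k,1)$, $\mathcal E_k$ is standard exponential, and $\tau,G_1,G_2,\mathcal E_1,\mathcal E_2$ are independent. An estimator $\delta>0$ of $\sigma_i$ incurs the loss $L(\delta/\sigma_i)$, where $L(t)=t-1-\psi(t)$. An index $j$ distinguishes the two losses:
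\begin{align*}
\text{Stein's loss }(j=0):&\quad \psi(t)=\ln t,\\
\text{Symmetric loss }(j=1):&\quad \psi(t)=1-1/t.
\end{align*}
In both cases $\psi(st)=\psi(s)+s^{-j}\psi(t)$, and therefore
\begin{equation}\label{id}
L(s)-L(st)=s^{-j}\psi(t)-s(t-1).
\end{equation}
We assume $E L(1/\tau)<\infty$. Put $c_H=1/E(\tau^{-1})$ if $j=0$ and $c_H=\{E(\tau)/E(\tau^{-1})\}^{1/2}$ if $j=1$, and define
\[
V=c_H/\tau,\qquad \rho=E(V)=E(V^{-j}),\qquad r_\infty=EL(V).
\]
Limits are taken as $n\to\infty$, with $H$ fixed and $p_1/n$ in a compact subset of $(0,1)$. The BAEE in the next lemma is that of \cite[Lemma 1]{MP}.

\begin{lemma}\label{floor}
\begin{enumerate}
\item[(i)] The BAEE of $\sigma_i$ is $\delta_{0i}=c_HS_i/\sqrt{a_i(a_i-j)}$. Its risk is the constant
\[
r_i=r_\infty+\frac{\rho(1+j)}{2p_i}+O(n^{-2}).
\]
\item[(ii)] An estimator of the form $\varphi(S_2/S_1)S_i$ has risk at least $r_\infty$ at every $\theta$.
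\end{enumerate}
\end{lemma}
\begin{proof}
For the estimators in (ii), $\delta/\sigma_i=VB$ with $B$ independent of $\tau$. By \eqref{id} the risk is $r_\infty+\rho EL(B)$, which proves (ii). The best multiple of $G_i$ is $B=G_i/\sqrt{a_i(a_i-j)}$. It gives $EL(B)=\ln a_i-\Gamma'(a_i)/\Gamma(a_i)$ if $j=0$, and $EL(B)=2\sqrt{a_i/(a_i-1)}-2$ if $j=1$. Expanding these proves (i).
\end{proof}

The term $r_\infty$ is the error due to the unobserved environment, and it does not decrease with the sample size. Define the gain of $\delta$ at $\theta$ by
\[
\Delta_i(\delta,\theta)=r_i-E_\theta L(\delta/\sigma_i).
\]
Let $\mathcal D_i$ be the class of all estimators, equivariant or not, whose gain is nonnegative whenever $\sigma_1\le\sigma_2$. Our object of study is
\[
\Delta_i^{\max}=\sup_{\delta\in\mathcal D_i}\ \sup_{\theta:\,\sigma_1\le\sigma_2}\Delta_i(\delta,\theta).
\]
We write $\Delta_i^{\rm free}$ for the same quantity when the restriction $\sigma_1\le\sigma_2$ is dropped from both definitions. Lemma \ref{floor} suggests that $\Delta_i^{\max}=O(1/n)$, and this is true for degenerate $H$, since then $r_\infty=0$. Our contributions are the following.
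\begin{itemize}
\item[(i)] For every nondegenerate $H$, we give a scale equivariant estimator in $\mathcal D_i$ that gains at least a multiple of $n^{-1/2}$ at a fixed parameter point.
\item[(ii)] Under two regularity conditions on $H$, we prove that $\Delta_i^{\max}$ has the exact order $n^{-1/2}\ln n$, whereas $\Delta_i^{\rm free}=o(n^{-1/2})$.
\item[(iii)] We verify the conditions and compute the constants for the multivariate Lomax and exponential inverse Gaussian distributions.
\end{itemize}

Sections \ref{s2} and \ref{s3} contain the results for $\sigma_1$ and $\sigma_2$. Section \ref{s4} treats the two special distributions, and Section \ref{s5} concludes. The main proofs, which cover both parameters at once, are in the Appendix.

\section{Maximal improvement for $\sigma_1$}\label{s2}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
s_i=\Big(\frac1{p_i}-\frac1n\Big)^{1/2},\qquad c_0=\int_{-\infty}^\infty\frac{\phi(z)^2}{\Phi(z)}\,dz\approx0.903 .
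\]
Note that $s_i$ has the exact order $n^{-1/2}$. Let $T=S_2/(S_1+S_2)$, and let $I_T(\cdot,\cdot)$ be the regularized incomplete beta function. The generalized Bayes estimator of $\sigma_1$ in \cite[Theorem 2]{MP} can be written as
\[
\delta_{*1}=\left\{\frac{I_T(a_2,a_1-j)}{I_T(a_2,a_1+1)}\right\}^{1/(1+j)}\delta_{01}.
\]
By Lemma \ref{floor}, its gain is $O(1/n)$. The first theorem shows that much more can be gained by using it on only a part of the sample space.

\begin{theorem}\label{T1}
For $t>0$ define
\[
\delta_{1,t}=\begin{cases}\delta_{*1},&0<M_1<t\,\delta_{01},\\ \delta_{01},&\text{otherwise.}\end{cases}
\]
Under either loss the following hold.
\begin{enumerate}
\item[(i)] $\delta_{1,t}\in\mathcal D_1$ for every $H$ and all $p_1,p_2\ge3$.
\item[(ii)] If $\sigma_1=\sigma_2$ and $\mu_1=t\sigma_1$, then
$\displaystyle\liminf_{n\to\infty}\frac{\Delta_1(\delta_{1,t},\theta)}{s_1}\ge\frac{c_0}2\,E|V-V^{-j}|$.
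\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{A1}.

\begin{corollary}
Let $H$ be nondegenerate and let $\theta$ be as in (ii). There is $c>0$ such that the risk of $\delta_{1,t}$ at $\theta$ is at most $r_\infty-cn^{-1/2}$ for all large $n$.
\end{corollary}

\begin{remark}
The order restriction permits a relative shrinkage of order $n^{-1/2}$ at no cost in risk. At the parameter in (ii), the event $\{0<M_1<t\delta_{01}\}$ is nearly $\{V>1\}$. So the shrinkage is applied just when the environment has inflated the data, and it then reduces the loss to first order.
\end{remark}

To describe the best possible gain, let $\zeta=-\ln\tau$. Let $P$ and $Q$ be the distributions of $\zeta$ after weighting by $V^{-j}/\rho$ and $V/\rho$, respectively. We also regard them as operators, so that $Pf(x)=\int f(x+y)P(dy)$. Since $dQ/dP=V^{1+j}$ increases with $\zeta$, the function
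\[
J(y)=Q(y,\infty)-P(y,\infty)
\]
is nonnegative. Write $\widehat f(t)=\int f(y)e^{\ii ty}dy$ and $(J\star f)(x)=\int J(y)f(x+y)dy$. We use the following conditions, with the same $\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(A)] $P$ and $Q$ have densities that extend analytically to the strip $|\operatorname{Im}y|<\gamma$. On each smaller closed strip they are $O(e^{-c|\operatorname{Re}y|})$ for some $c>0$.
\item[(B)] $\widehat J$ has no real zero, and $|\widehat J(t)|\ge e^{-(\gamma+o(1))|t|}$ as $|t|\to\infty$.
\end{enumerate}
Under (A), let $m_P$ and $m_Q$ be the means of $P$ and $Q$. For $f$ with a bounded derivative, integration by parts gives
\begin{equation}\label{J}
(Q-P)f=J\star f',\qquad \kappa:=\int J(y)\,dy=m_Q-m_P>0 .
\end{equation}

\begin{theorem}\label{T2}
Assume (A) and (B). Under either loss,
\begin{enumerate}
\item[(i)] $\displaystyle\{c_0+o(1)\}\,\frac{\rho\kappa}{8\pi\gamma}\,s_1\ln n\ \le\ \Delta_1^{\max}\ \le\ \{1+o(1)\}\,\frac{\rho\kappa}{8\pi\gamma}\,s_1\ln n$;
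\item[(ii)] $\Delta_1^{\rm free}=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} The upper bounds, which need only (A), are proved in Appendix \ref{A2}. The lower bound is proved in Appendix \ref{A3}.

\begin{remark}
For all sufficiently large $n$, the estimators constructed for the lower bound dominate the BAEE exactly, on the whole restricted parameter space. They attain the stated gain at $\sigma_1=\sigma_2=1$, whatever the locations. Unlike $\delta_{1,t}$, they are not scale equivariant.
\end{remark}

\section{Maximal improvement for $\sigma_2$}\label{s3}
For the larger parameter, the Brewster--Zidek-type estimator (compare \cite[Section 3]{MP}) is
\[
\delta_{*2}=\left\{\frac{I_T(a_2-j,a_1)}{I_T(a_2+1,a_1)}\right\}^{1/(1+j)}\delta_{02}.
\]
It expands the BAEE, so it should be used when the environment has deflated the data.

\begin{theorem}\label{T3}
For $t>0$ define
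\[
\delta_{2,t}=\begin{cases}\delta_{02},&0<M_2<t\,\delta_{02},\\ \delta_{*2},&\text{otherwise.}\end{cases}
\]
Under either loss the following hold.
\begin{enumerate}
\item[(i)] $\delta_{2,t}\in\mathcal D_2$ for every $H$ and all $p_1,p_2\ge3$.
\item[(ii)] If $\sigma_1=\sigma_2$ and $\mu_2=t\sigma_2$, then
$\displaystyle\liminf_{n\to\infty}\frac{\Delta_2(\delta_{2,t},\theta)}{s_2}\ge\frac{c_0}2\,E|V-V^{-j}|$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{A1}.

\begin{theorem}\label{T4}
Assume (A) and (B). Under either loss,
\begin{enumerate}
\item[(i)] $\displaystyle\{c_0+o(1)\}\,\frac{\rho\kappa}{8\pi\gamma}\,s_2\ln n\ \le\ \Delta_2^{\max}\ \le\ \{1+o(1)\}\,\frac{\rho\kappa}{8\pi\gamma}\,s_2\ln n$;
\item[(ii)] $\Delta_2^{\rm free}=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendices \ref{A2} and \ref{A3}.

\section{Application}\label{s4}
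We show that the two distributions considered in \cite{MP} satisfy (A) and (B) with $\gamma=\pi/2$. For both of them, and for $i=1,2$, it follows that
\begin{equation}\label{main}
\{c_0+o(1)\}\,\frac{\rho\kappa}{4\pi^2}\,s_i\ln n\le\Delta_i^{\max}\le\{1+o(1)\}\,\frac{\rho\kappa}{4\pi^2}\,s_i\ln n .
\end{equation}
We compute $\widehat J$ from $\ii t\widehat J(t)=\int e^{\ii ty}(Q-P)(dy)$, which is a case of \eqref{J}.

\subsection{Multivariate Lomax distribution}
\begin{theorem}
Let $\tau\sim Gamma(b,1)$ with $b>1$. Then \eqref{main} holds with
\begin{enumerate}
\item[(i)] $\rho\kappa=1/(b-1)$ under Stein's loss;
\item[(ii)] $\rho\kappa=(2b-1)\,b^{-1/2}(b-1)^{-3/2}$ under the symmetric loss.
\end{enumerate}
\end{theorem}
\begin{proof}
The densities of $P$ and $Q$ are $\exp(-b'y-e^{-y})/\Gamma(b')$, with $b'=b+j$ and $b'=b-1$ respectively. This gives (A) with $\gamma=\pi/2$. Their Fourier transforms are $\Gamma(b'-\ii t)/\Gamma(b')$, so
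\[
\widehat J(t)=\Big(\frac{2b-1-\ii t}{b}\Big)^{j}\,\frac{\Gamma(b-1-\ii t)}{\Gamma(b)} .
\]
This has no real zero, and Stirling's formula gives (B). Finally, $\kappa=\widehat J(0)$ and $\rho=\{b/(b-1)\}^{j/2}$.
\end{proof}

\begin{remark}
Under Stein's loss, $\frac12E|V-1|=(b-1)^{b-1}e^{1-b}/\Gamma(b)$. For $b=3$ and $p_1=p_2=p$, the asymptotic gain guaranteed by Theorems \ref{T1} and \ref{T3} is about $0.17/\sqrt p$. No estimator in Lemma \ref{floor}(ii) gains more than about $1/(2p)$. The leading terms in \eqref{main} exceed $0.17/\sqrt p$ only when $n$ is beyond $10^8$. The logarithmic factor is thus of theoretical interest only.
\end{remark}

\subsection{Exponential inverse Gaussian distribution}
\begin{theorem}
Let $\tau$ be inverse Gaussian with mean $m$ and shape parameter $m\beta$, and put $D=\int_0^\infty e^{-x}(2\beta+x)^{-1}dx$. Then \eqref{main} holds with
\begin{enumerate}
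\item[(i)] $\rho\kappa=2(1-\beta D)/(1+\beta)$ under Stein's loss;
\item[(ii)] $\rho\kappa=2(1+D)/\sqrt{\beta(1+\beta)}$ under the symmetric loss.
\end{enumerate}
\end{theorem}
\begin{proof}
The densities of $P$ and $Q$ are proportional to $\exp\{cy-\beta(me^y+e^{-y}/m)/2\}$, with $c=\frac12-j$ and $c=\frac32$ respectively. This gives (A) with $\gamma=\pi/2$. For (B) we use standard properties of the Bessel function $K_\nu$ \cite[Chapter 10]{NIST}. With $\nu=\frac12+\ii t$,
\begin{equation}\label{bes}
\ii t\widehat J(t)=m^{-\ii t}\left\{\frac{K_{\nu+1}(\beta)}{K_{3/2}(\beta)}-\frac{K_{\nu-j}(\beta)}{K_{1/2}(\beta)}\right\},\qquad \frac{K_{3/2}(\beta)}{K_{1/2}(\beta)}=1+\frac1\beta .
\end{equation}
Let $t\ne0$. Multiply Bessel's equation $(xK_\nu')'=(x+\nu^2/x)K_\nu$ by $\overline{K_\nu}$, integrate over $(\beta,\infty)$, and use $xK_{\nu+1}=\nu K_\nu-xK_\nu'$. Since $\operatorname{Im}\nu=\operatorname{Im}\nu^2=t$, we obtain
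\[
\operatorname{Im}\{\beta K_{\nu+1}(\beta)\overline{K_\nu(\beta)}\}=t\Big\{|K_\nu(\beta)|^2+\int_\beta^\infty|K_\nu(x)|^2\frac{dx}x\Big\}\ne0 .
\]
Thus $K_\nu(\beta)\neq0$ and $K_{\nu+1}(\beta)/K_\nu(\beta)$ is not real. Hence $\widehat J(t)\ne0$ when $j=0$. When $j=1$, the recurrence $K_{\nu+1}=K_{\nu-1}+2\nu K_\nu/\beta$ shows that a zero would force $K_{\nu-1}(\beta)=2\nu K_\nu(\beta)$. This is impossible, because $K_{\nu-1}(\beta)=\overline{K_\nu(\beta)}$ and $|2\nu|>1$.

For fixed $\operatorname{Re}\mu>0$, the series for $K_\mu$ gives $K_\mu(\beta)\sim\frac12\Gamma(\mu)(2/\beta)^\mu$ as $|\operatorname{Im}\mu|\to\infty$. So the first term in the braces of \eqref{bes} dominates, and $|\widehat J(t)|$ has the exact order $e^{-\pi|t|/2}$. This proves (B).

The derivative of $\ln K_\mu(\beta)$ in $\mu$ equals $\pm D$ at $\mu=\pm\frac12$ \cite[\S10.38]{NIST}. By the recurrence it equals $\{2+(1-\beta)D\}/(1+\beta)$ at $\mu=\frac32$. Letting $t\to0$ in \eqref{bes} now gives $\kappa$, and $\rho=(1+1/\beta)^{j/2}$.
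\end{proof}

\section{Concluding remarks}\label{s5}
Together, the order restriction and the common environment allow a gain of larger order than either allows alone. In particular, the limiting risk of the BAEE is not a lower bound for the estimators that dominate it. For the Lomax and exponential inverse Gaussian models we have found the exact order of the largest gain, and its constant up to the factor $1/c_0<1.11$. We have not proved that $\Delta_i^{\max}/(s_i\ln n)$ converges. For mixing distributions that do not satisfy (A), we have only the lower bound of order $n^{-1/2}$.

\section{Appendix}
Fix $i\in\{1,2\}$. Upper signs refer to $i=1$ and lower signs to $i=2$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $\theta$.

Let $b_i=a_i$. For the other sample, let $b_{3-i}=a_{3-i}$ in Appendix \ref{A1} and $b_{3-i}=a_{3-i}-\lceil\sqrt n\,\rceil$ in Appendix \ref{A3}, where part of that sample is set aside. Accordingly, take $G_k\sim Gamma(b_k,1)$ and $S_k=\lambda_kG_k$. Put $\omega=(1/b_1+1/b_2)^{1/2}$ and
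\[
Z=\frac1\omega\ln\frac{b_1S_2}{b_2S_1}=Z_0+\vartheta,\qquad Z_0=\frac1\omega\ln\frac{b_1G_2}{b_2G_1},\qquad\vartheta=\frac1\omega\ln\frac{\sigma_2}{\sigma_1}\ge0 .
\]
Let $\bP$ and $\bQ$ denote probability and expectation for $(G_1,G_2)$ when the shape of $G_i$ is changed to $a_i-j$ and $a_i+1$, respectively. Apply \eqref{id} with $s=\delta_{0i}/\sigma_i$, which is a multiple of $VG_i$. For an estimator $\delta=(1+u)\delta_{0i}$ this gives
\begin{equation}\label{gain}
\Delta_i(\delta,\theta)/\rho_i=(P\otimes\bP)\,\psi(1+u)-(Q\otimes\bQ)\,u,\qquad\rho_i=\rho\sqrt{a_i/(a_i-j)}\to\rho .
\end{equation}
In these two expectations, variables independent of $(\zeta,G_1,G_2)$ keep their original distributions.

The ratio $\Lambda=d\bQ/d\bP$ is proportional to $G_i^{1+j}$. Since $G_1+G_2$ is independent of $Z_0$, the likelihood ratio $\Lambda_0(Z_0)$ of $Z_0$ is proportional to $\{G_i/(G_1+G_2)\}^{1+j}$. Here $G_1/(G_1+G_2)=b_1/(b_1+b_2e^{\omega Z_0})$. So $\Lambda_0$ is decreasing for $i=1$ and increasing for $i=2$. The moments of the beta distribution give $\Lambda_0(0)=1+O(1/n)$, and hence
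\begin{equation}\label{LR}
|\ln\Lambda_0(z)|\le2\omega|z|+C/n .
\end{equation}
Define
\[
q(z)=\frac{\bQ(Z_0\le z)}{\bP(Z_0\le z)},\qquad u_*(z)=q(z)^{-1/(1+j)}-1,\qquad u_K(z)=u_*(\max\{z,-K\}).
\]
The function $q$ is monotone in the same direction as $\Lambda_0$, and $q(\infty)=1$. Thus $|u_*|=\mp u_*$ decreases to $0$, and $\psi'(1+u_*)=q$. If nothing is set aside, then $\delta_{*i}=\{1+u_*(Z)\}\delta_{0i}$.

Part (i) of the following lemma is a weighted form of Kubokawa's integral argument \cite{Ku}. The limit in part (ii) is the correction term in Katz's estimator of a nonnegative normal mean \cite{Ka}.

\begin{lemma}\label{base}
\begin{enumerate}
\item[(i)] Let $0<K\le\infty$, and let $f$ take values in $[0,1]$ with $\pm f$ nondecreasing. For all $\vartheta\ge0$,
\[
\bP[f(G_i)\psi(1+u_K(Z))]\ge\bQ[f(G_i)u_K(Z)].
\]
\item[(ii)] $Z_0$ is asymptotically standard normal under $\bP$ and $\bQ$, and $|u_*|/s_i\to\phi/\Phi$ uniformly on compact sets.
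\end{enumerate}
\end{lemma}
\begin{proof}
(i) Both sides are finite. For $i=1$ this holds because $1\le q\le\sup\Lambda_0<\infty$. For $i=2$, both densities of $Z_0$ have exponential left tails, so $q/\Lambda_0$ has a positive limit at $-\infty$. Hence $1+u_*(Z)$ lies between $1$ and a multiple of $(G_1+G_2)/G_2$. By Fubini's theorem, the difference of the two sides is
\[
\int_{-K}^\infty u_*'(z)\big\{\bQ[f(G_i);Z\le z]-q(z)\bP[f(G_i);Z\le z]\big\}\,dz .
\]
Let $i=1$. Both $\Lambda$ and $f$ are nondecreasing in $G_i$. The covariance inequality under $\bP(\cdot\mid Z\le z)$ gives
\[
\bQ[f(G_i);Z\le z]\ge q(z-\vartheta)\bP[f(G_i);Z\le z]\ge q(z)\bP[f(G_i);Z\le z].
\]
As $u_*'\ge0$, the integral is nonnegative. For $i=2$ both inequalities are reversed and $u_*'\le0$.

(ii) The variable $(\Lambda-1)/s_i$ has mean zero and bounded variance under $\bP$. Pass to a subsequence along which $p_1/n$ converges. By the central limit theorem and the delta method, $Z_0$ is asymptotically standard normal under both laws. Under $\bP$, the pair $((\Lambda-1)/s_i,Z_0)$ is asymptotically normal with covariance $\lim\mp(1+j)/(b_i\omega s_i)=\mp(1+j)$. Therefore
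\[
\frac{q(z)-1}{s_i}=\bP\Big[\frac{\Lambda-1}{s_i}\Bigm|Z_0\le z\Big]\longrightarrow\pm(1+j)\frac{\phi(z)}{\Phi(z)} .
\]
This gives pointwise convergence of $|u_*|/s_i$, and monotonicity makes it locally uniform.
\end{proof}

Below we write $c_K=\int_{-K}^K\phi^2/\Phi$ for $K>0$, so that $c_K\to c_0$ as $K\to\infty$.

\subsection{Proof of Theorems \ref{T1} and \ref{T3}}\label{A1}
(i) Put $t'=tc_H/\sqrt{a_i(a_i-j)}$. Given $(\zeta,G_1,G_2)$, the event $\{0<M_i<t\delta_{0i}\}$ has probability
\[
1-e^{-p_i(t'G_i-\mu_i/\lambda_i)_+}\quad\text{if }\mu_i\ge0,\qquad e^{p_i\mu_i/\lambda_i}\big(1-e^{-p_it'G_i}\big)\quad\text{if }\mu_i<0 .
\]
Both expressions are nondecreasing in $G_i$ and in $\lambda_i=\sigma_ie^\zeta$. Let $f(\zeta,G_i)$ be the conditional probability that $\delta_{i,t}$ uses $\delta_{*i}$. Then $\pm f$ is nondecreasing in each argument. Put $A(y)=\bQ[f(y,G_i)|u_*(Z)|]$. By \eqref{gain} and Lemma \ref{base}(i),
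\begin{equation}\label{cov}
\Delta_i(\delta_{i,t},\theta)/\rho_i\ge\pm\int A\,d(Q-P)\ge0,
\end{equation}
since $\pm A$ is nondecreasing and $Q$ is stochastically larger than $P$.

(ii) Let $A_K(y)=\bQ[f(y,G_i)|u_*(Z)|;|Z|\le K]$. The function $\pm(A-A_K)$ is also nondecreasing, so \eqref{cov} holds with $A_K$ in place of $A$. At the given parameter $Z=Z_0$, and the event $\{0<M_i<t\delta_{0i}\}$ is
\[
\frac1V+\frac{\mathcal E_i}{tc_Hp_i}<\frac{G_i}{\sqrt{a_i(a_i-j)}} .
\]
By Lemma \ref{base}(ii), $A_K(\zeta)/s_i$ converges boundedly to $c_K1\{\pm(V-1)>0\}$ on $\{V\ne1\}$. Relative to the law of $\zeta$, the measure $Q-P$ has density $(V-V^{-j})/\rho$, which has mean zero and the sign of $V-1$. Hence the lower limit of $\Delta_i/s_i$ is at least $\frac12c_KE|V-V^{-j}|$. Let $K\to\infty$. \qed

\subsection{Proof of the upper bounds in Theorems \ref{T2} and \ref{T4}}\label{A2}
Fix $\delta\in\mathcal D_i$ and the locations $\mu_1,\mu_2$. All bounds below are uniform in these choices. Steps 1--3 bound the bias of $\delta$, in the spirit of Hodges and Lehmann \cite{HL}. Steps 4 and 5 convert this into a bound on the gain. Put $\chi(u)=L(1+u)$. This convex function satisfies
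\[
\chi(u)\ge\chi(|u|)\ge c\min\{u^2,|u|\},\qquad\chi(u)=\tfrac12(1+j)u^2+O(|u|^3)\quad(u\to0).
\]

\noindent\textit{Step 1: an inequality for the bias.}
Let $E_\lambda$ be expectation in the unmixed exponential model with scales $\lambda=(\lambda_1,\lambda_2)$. Put $B=\delta/(c_H\lambda_i)$ and $h(\lambda)=E_\lambda B-1$. We use the coordinates $x=\ln\lambda_i$ and $\xi=\ln(\lambda_2/\lambda_1)$, and the same coordinates for $(\sigma_1,\sigma_2)$. The operators $P,Q$, convolutions and derivatives act on $x$. Since $\delta/\sigma_i=VB$, identity \eqref{id} and Lemma \ref{floor} give
\[
\Delta_i/\rho=\frac{1+j}{2p_i}+O(n^{-2})+P[E_\lambda\psi(B)]-Qh .
\]
Let $\lambda'_k=\lambda_ke^{-t_k}$. Jensen's inequality and the Cauchy--Schwarz inequality yield, respectively,
\[
E_\lambda\ln\delta\le\ln E_{\lambda'}\delta+\sum_kp_k(e^{t_k}-1-t_k),\qquad
E_\lambda(1/\delta)\,E_{\lambda'}\delta\ge\prod_k\cosh(t_k/2)^{-2p_k}.
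\]
The sum is the Kullback--Leibler divergence, and the product is the squared Hellinger affinity. Put $I_0(t)=e^t-1-t$, $I_1(t)=2\ln\cosh(t/2)$ and $d=t_i-\sum_kp_kI_j(t_k)$. Then, for either loss,
\[
E_\lambda\psi(B)\le\psi\big(e^{-d}\{1+h(\lambda')\}\big)\le-d+e^{jd}\psi(1+h(\lambda')).
\]
The choice $t_1=t_2=0$ gives, for a suitable constant $C_0$ and all $\xi\ge0$,
\begin{equation}\label{F}
0\le\Delta_i/\rho\le F-P\chi(h),\qquad F:=(P-Q)h+C_0/n .
\end{equation}
Whenever $0\le d\le C/n$, we also obtain
\begin{equation}\label{shift}
Qh(x,\xi)\le\varepsilon+P\big[\psi(1+h)+C|h|/n\big](x-t_i,\xi'),\qquad\xi'=\xi+t_1-t_2,
\end{equation}
where $\varepsilon=(1+j)/(2p_i)-d+O(n^{-2})$. Since $I_j(t)=t^2/\{2(1+j)\}+O(|t|^3)$, two admissible choices are
\begin{enumerate}
\item[(a)] $t_1=t_2=(1+j)/n$, with $\varepsilon=\frac12(1+j)s_i^2+O(n^{-2})$;
\item[(b)] $t_i=(1+j)/p_i$ and $t_{3-i}=0$, with $\varepsilon=O(n^{-2})$.
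\end{enumerate}

\noindent\textit{Step 2: preliminary bounds.}
Since $L(t)\ge t/2-1$ and the risk is at most $r_i$, we have $Q(1+h)\le C$. As $1+h\ge0$, integration in $x$ shows that $\int_x^{x+1}|h|\le C$ for all $x$ and all $\xi\ge0$. With (A), this makes $Ph$ finite and justifies the convolutions below.

For $n^{2/5}\le\ell\le n^{1/2}$, consider the probability density $w(x)=(\pi\ell)^{-1}\operatorname{sech}(x/\ell)$. It satisfies
\[
|w'|\le w/\ell,\qquad|w''|\le w/\ell^2,\qquad w(x+y)\ge e^{-|y|/\ell}w(x).
\]
Let $U=w*h$, and let $E_*<\infty$ be the supremum of $w*|h|$ over $x$ and $\xi\ge0$. Convolve \eqref{F} with $w$. Jensen's inequality and \eqref{J} give
\[
\chi(w*|h|)\le w*\chi(h)\le CP\{w*\chi(h)\}\le C(\kappa E_*/\ell+C_0/n).
\]
So $\min\{E_*^2,E_*\}\le C(E_*/\ell+\ell^{-2})$. For large $n$ it follows that
\begin{equation}\label{apr}
E_*\le C\ell^{-1},\qquad w*\chi(h)\le C\ell^{-2},\qquad|U'|\le C\ell^{-2},\qquad|U''|\le C\ell^{-3}.
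\end{equation}
Taking $\ell=n^{1/2}$ gives $\int_x^{x+1}\chi(h)\le Cn^{-1/2}$. Another use of Jensen's inequality then gives
\begin{equation}\label{loc}
\int_x^{x+1}|h(y,\xi)|\,dy\le Cn^{-1/4}.
\end{equation}

\noindent\textit{Step 3: the oscillation of $U$.}
From now on $\ell=n^{2/5}$. By Taylor's formula and \eqref{apr}, $PU(x)=U(x+m_P)+O(\ell^{-3})$, and likewise for $Q$. Convolve \eqref{shift} with $w$ and use the concavity of $\psi$. By \eqref{apr}, the shift by $t_i$ and the term $C|h|/n$ each contribute $O(\ell^{-3})$. We obtain
\begin{equation}\label{rec}
U(x+\kappa,\xi)\le\psi(1+U(x,\xi'))+\varepsilon+Cn^{-6/5}\qquad(x\in\mathbb R,\ \xi\ge0,\ \xi'\ge0).
\end{equation}
Let $\overline U$ and $\underline U$ be the supremum and infimum of $U$ on $\mathbb R\times[0,\infty)$. Recall that $\psi$ is increasing and $\psi(1+u)=u-\chi(u)$. If $\xi$ ranges over all of $[0,\infty)$ in \eqref{rec}, taking the supremum gives $\chi(\overline U)\le\varepsilon+Cn^{-6/5}$. If $\xi'$ ranges over all of $[0,\infty)$, taking the infimum gives the same bound for $\chi(\underline U)$.

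In case (a), $\xi'=\xi$ and both conclusions apply. So $|\overline U|$ and $|\underline U|$ are at most $\{1+o(1)\}s_i$. In case (b), $\xi'=\xi\pm t_i$. So $\overline U=O(n^{-3/5})$ if $i=1$, and $\underline U=O(n^{-3/5})$ if $i=2$. Hence
\begin{equation}\label{osc}
\overline U-\underline U\le\{1+o(1)\}s_i .
\end{equation}
If the gain of $\delta$ is nonnegative without the order restriction, the same argument applies with $\xi\in\mathbb R$. Both conclusions then hold in case (b), and
\begin{equation}\label{osc0}
\overline U-\underline U=O(n^{-3/5}).
\end{equation}

\noindent\textit{Step 4: the local mass of $F$.}
Fix $\xi$. The preceding bounds are invariant under translation in $x$, so it suffices to bound $F(0)$. Let $R=\ell\ln n$. By \eqref{J},
\[
\int_{-R}^Rw*F=\int J(y)\{U(y-R)-U(y+R)\}\,dy+\frac{2C_0R}n .
\]
We have $F\ge0$ by \eqref{F}. Also, uniformly in $y$,
\[
\int_{-R}^Rw(x-y)\,dx\ge e^{-|y|/\ell}\int_{-R}^Rw\ge\{1-o(1)\}e^{-y^2}.
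\]
Therefore the function $F_1(y)=F(y)e^{-y^2}$ satisfies
\begin{equation}\label{mass}
\widehat F_1(0)\le\{1+o(1)\}\,\kappa(\overline U-\underline U)+O(n^{-3/5}\ln n).
\end{equation}

\noindent\textit{Step 5: the value at a point.}
Fix $0<\gamma'<\gamma$ and $\alpha>0$. By (A) and \eqref{loc}, $F$ extends analytically and is bounded by $Cn^{-1/4}$ on $|\operatorname{Im}y|\le\gamma'$. Shifting the contour gives $|\widehat F_1(t)|\le Cn^{-1/4}e^{-\gamma'|t|}$. Since $F_1\ge0$ on the real line, the Poisson summation formula gives, for $\Omega\ge1$,
\[
F(0)\le\sum_{k\in\mathbb Z}F_1\Big(\frac{2\pi k}\Omega\Big)=\frac\Omega{2\pi}\sum_{k\in\mathbb Z}\widehat F_1(k\Omega)\le\frac\Omega{2\pi}\big\{\widehat F_1(0)+Cn^{-1/4}e^{-\gamma'\Omega}\big\}.
\]
Take $\Omega=(1+\alpha)\ln n/(4\gamma')$. The last term in braces is then $Cn^{-1/2-\alpha/4}$. By \eqref{F}, \eqref{osc} and \eqref{mass},
\[
\Delta_i^{\max}\le\{1+\alpha+o(1)\}\frac{\rho\kappa}{8\pi\gamma'}\,s_i\ln n .
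\]
Letting $\alpha\downarrow0$ and $\gamma'\uparrow\gamma$ proves the upper bound in (i). Using \eqref{osc0} in place of \eqref{osc} proves (ii). \qed

\subsection{Proof of the lower bounds in Theorems \ref{T2} and \ref{T4}}\label{A3}
We replace the on--off rule of Theorems \ref{T1} and \ref{T3} by an oscillating weight, which concentrates the gain near one value of the scale. The weight is built like a deconvolution kernel \cite{SC}. Fix $\alpha\in(0,1)$ and $0<K<\infty$. Constants may now depend on $\alpha$ and $K$.

\medskip\noindent\textit{Step 1: the weights.}
Choose a Schwartz probability density $g$ with $\widehat g$ supported in $[-1,1]$ and $g(0)\ge(1-\alpha)/(2\pi)$. For example, normalize $|f|^2$, where $\widehat f$ is smooth, supported in $[-\frac12,\frac12]$, and close in $L^2$ to the indicator of that interval. Put
\[
\Omega=\frac{(1-\alpha)\ln n}{4\gamma},\qquad g_\Omega(y)=\Omega g(\Omega y),\qquad g_c(y)=\frac1{\pi(1+y^2)} .
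\]
Let $v_0$ be the function with values in $[0,1]$ and derivative $\pm\{\alpha g_c+(1-\alpha)g\}$. Define the real function $v_1$ by
\[
\widehat v_1(t)=\pm(1-\alpha)\,\frac{\ii}{t}\left\{\frac{\kappa\,\widehat g(t/\Omega)}{\widehat J(-t)}-\widehat g(t)\right\}.
\]
The expression in braces is smooth by (B), and it vanishes at $0$. So, for large $n$, $\widehat v_1$ is smooth and supported in $[-\Omega,\Omega]$. Writing $\mathcal A=\pm(Q-P)$, we find from \eqref{J} that
\begin{equation}\label{Av}
\mathcal Av_0=\alpha J\star g_c+(1-\alpha)J\star g,\qquad\mathcal Av_1=(1-\alpha)(\kappa g_\Omega-J\star g).
\end{equation}
By (A) and a contour shift, $\widehat J$ and its derivatives are $O(e^{-(\gamma-\eta)|t|})$ for every $\eta>0$. With (B), it follows that $1/\widehat J$ and its derivatives are $O(e^{(\gamma+\eta)|t|})$ for every $\eta>0$. Hence
\begin{equation}\label{v1}
\sup_y\,(1+y^2)|v_1(y)|\le\int(|\widehat v_1|+|\widehat v_1''|)\le e^{(\gamma+o(1))\Omega}=o(n^{1/4}).
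\end{equation}

\noindent\textit{Step 2: the estimator.}
Given $\tau$, the statistic $S_{3-i}$ is the sum of $a_{3-i}$ normalized spacings. These are independent and exponential with mean $\lambda_{3-i}$. Let $S'$ be the sum of the first $n_0=\lceil\sqrt n\,\rceil$ of them, and use only the remaining ones in $Z$. Then
\[
N:=\ln(S'/n_0)=\zeta+y,\qquad y=\ln\sigma_{3-i}+\ln(G'/n_0),
\]
where $G'\sim Gamma(n_0,1)$ is independent of $(\zeta,G_1,G_2)$. Let $\tilde u(z)=u_*(z)1\{|z|\le K\}$ and define
\[
\delta=(1+u)\delta_{0i},\qquad u=u_K(Z)v_0(N)+\tilde u(Z)v_1(N).
\]
By Lemma \ref{base}(ii), $|\tilde u|\le|u_K|\le Cn^{-1/2}$. Thus $u=o(1)$ uniformly, and $\delta>0$ for large $n$. Put
\[
A=\bP\psi(1+u_K(Z)),\quad A'=\bQ u_K(Z),\quad d_0=\max\{|A|,|A'|\},\quad d_1=\bQ|\tilde u(Z)|\le d_0 .
\]

\noindent\textit{Step 3: a uniform comparison.}
We claim that
\begin{equation}\label{cmp}
|\bP\tilde u(Z)-\bQ\tilde u(Z)|\le Cn^{-1/4}d_0\qquad\text{for all }\vartheta\ge0 .
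\end{equation}
If $\vartheta\le n^{1/4}$, then $|Z_0|\le K+n^{1/4}$ wherever $\tilde u(Z)\ne0$, and \eqref{cmp} follows from \eqref{LR}.

Now let $\vartheta>n^{1/4}$. Under $\bP$ or $\bQ$, the logarithmic derivative of the density of $Z_0$ is
\[
\frac{\omega b_1b_2(1-e^{\omega z})}{b_1+b_2e^{\omega z}}+O(\omega),
\]
uniformly in $z$. This is at least $cn^{1/4}$ for $z\le-n^{1/4}/2$. So the density of $Z$ on $[-K,K]$ is at most $e^{-cn^{1/4}}$ times its minimum over $[K+1,K+2]$. By Lemma \ref{base}(ii), $|u_*|$ has the exact order $n^{-1/2}$ throughout $[-K,K+2]$. Hence
\[
\bP|\tilde u|+\bQ|\tilde u|\le Ce^{-cn^{1/4}}(\bP|u_K|+\bQ|u_K|)\le Ce^{-cn^{1/4}}d_0 .
\]
This proves \eqref{cmp}. Since $\tilde u$ has constant sign, it also gives $\bP|\tilde u|\le2d_0$ for large $n$.

\medskip\noindent\textit{Step 4: dominance and gain.}
Taylor's formula and the concavity of $\psi$ give
\[
\psi(1+u)\ge v_0\psi(1+u_K)+\tilde uv_1-Cn^{-1/2}|\tilde u|(|v_1|+v_1^2).
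\]
Condition on $y$ in \eqref{gain}. The variables $Z$ and $N$ are independent under both product measures. So the conditional value of the right side of \eqref{gain} is at least
\begin{equation}\label{three}
\{A\,Pv_0-A'\,Qv_0\}+\{(\bP\tilde u)Pv_1-(\bQ\tilde u)Qv_1\}-Cn^{-1/2}d_0\,P(|v_1|+v_1^2),
\end{equation}
with all functions evaluated at $y$.

Lemma \ref{base}(i) with $f=1$ gives $A'\le A\le0$ for $i=1$, and $0\le A'\le A$ for $i=2$. Since $v_0\ge0$, the first pair of braces in \eqref{three} is at least $d_0\mathcal Av_0$ in either case. The second equals $d_1\mathcal Av_1+(\bP\tilde u-\bQ\tilde u)Pv_1$. As $P$ has a finite second moment, \eqref{v1} gives
\[
P|v_1|(y)=\frac{o(n^{1/4})}{1+y^2},\qquad P(v_1^2)(y)=\frac{o(n^{1/2})}{1+y^2}.
\]
By \eqref{Av} and \eqref{cmp}, expression \eqref{three} is therefore at least
\[
d_0\Big\{\alpha J\star g_c(y)-\frac{o(1)}{1+y^2}\Big\}+(1-\alpha)(d_0-d_1)\,J\star g(y)+(1-\alpha)\kappa d_1g_\Omega(y),
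\]
where the $o(1)$ is uniform in $y$ and $\vartheta$. The second term is nonnegative. So is the first for large $n$, because $J\star g_c(y)\ge c/(1+y^2)$. Thus, for all large $n$ and every $\theta$ with $\sigma_1\le\sigma_2$,
\[
\Delta_i(\delta,\theta)\ge\rho_i(1-\alpha)\kappa d_1\,\Omega\,Eg(\Omega y)\ge0 .
\]
In particular $\delta\in\mathcal D_i$.

At $\sigma_1=\sigma_2=1$ we have $d_1/s_i\to c_K$ by Lemma \ref{base}(ii). Moreover $y=O_p(n^{-1/4})$, so $Eg(\Omega y)\to g(0)$. Hence
\[
\liminf_{n\to\infty}\frac{\Delta_i^{\max}}{s_i\ln n}\ge(1-\alpha)^3c_K\,\frac{\rho\kappa}{8\pi\gamma}.
\]
Letting $\alpha\downarrow0$ and $K\to\infty$ completes the proof. \qed

\end{document}
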